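\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb}

\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\A{\mathcal{A}}
\def\Yo{\mathring{\mathcal{Y}}}
\def\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Barriers and phase selection in a loss network]{Energy barriers and phase selection in a loss network with mobile customers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The loss network of Antunes \emph{et al.}~\cite{AFRT} has a mean field limit with an explicit Lyapunov function $g$. Tibi~\cite{Tibi} identified $g$, near the stable equilibria, with the quasipotential of a modified process.

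Here $g$ is compared with the quasipotential of the network itself, on whole basins of attraction. Suppose that the service rates $\mu_k$ are positive and that there are finitely many equilibria, at least two. Then the true barrier $B$ around a stable equilibrium and the corresponding barrier $\Delta$ of $g$ satisfy $\Delta<B\le(1+\max_k\gamma_k/\mu_k)\Delta$, where the $\gamma_k$ are the mobility rates. Neither bound can be improved by a constant factor.

Next, for every $M\ge2$, a network with $M$ stable equilibria is constructed whose invariant distribution can be made to concentrate on any one of them. Only the time scales of the classes are changed, so that $g$ stays the same.
\end{abstract}

\maketitle

\section{Introduction}

A metastable system has several states in which it can remain for a very long time. For the reversible models of Statistical Physics, one free energy function tells both how long each state survives and which one prevails at equilibrium. Without reversibility, the theory of Freidlin and Wentzell~\cite{FW} assigns this role to the \emph{quasipotential}. This is the value of a variational problem over paths, which can seldom be solved.

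Communication networks provide natural non-reversible examples. One is the rerouting model of Gibbens, Hunt and Kelly~\cite{GHK}, further studied in~\cite{MR} and~\cite{OT}. This paper deals with another, the multiclass loss network with mobile customers of Antunes, Fricker, Robert and Tibi~\cite{AFRT}. Its mean field limit can have several stable equilibria, and it has an explicit Lyapunov function $g$. Tibi~\cite{Tibi} derived metastability from an assumed large deviation principle. Her main result, Theorem~3.1 of~\cite{Tibi}, concerns the \emph{modified} process in which each move of a customer is split into an independent departure and arrival. Near a stable equilibrium $y_0$, the quasipotential of that process is $g-g(y_0)$. She left open how $g$ relates to the energy landscape of the network itself, and which equilibria carry its invariant distribution.

The missing large deviation principle has since been proved by Puhalskii~\cite{Puh}, together with logarithmic asymptotics for exit times and for the invariant distribution. His paper and~\cite{Tibi} are the closest to the present one. General theories for mean field jump processes are found in~\cite{BS}, \cite{DRW} and~\cite{YS}. In these works the exponents are given by variational problems. Budhiraja, Dupuis, Fischer and Ramanan~\cite{BDFR} solve a Hamilton--Jacobi equation for a class of ``locally Gibbs'' systems, which includes telecommunication models, and use the solutions as Lyapunov functions for the deterministic limit.

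Our first purpose is to estimate the true quasipotential $V$ in terms of $g$. Service rates are assumed positive throughout. Theorem~\ref{thm:main} extends Tibi's identity to the closure of the whole basin of $y_0$, and bounds $V(y_0,\cdot)$ there above and below by explicit multiples of $g-g(y_0)$. When there are finitely many equilibria, at least two, it gives
\[ \Delta<B\le\Big(1+\max_k\frac{\gamma_k}{\mu_k}\Big)\Delta , \]
where $B$ and $\Delta$ are the barriers around a stable equilibrium, measured by $V$ and by $g$. Thus $g$ always underestimates the barrier. The error factor is at most the largest mean number of nodes visited by a customer who is never rejected, whatever the capacity and the arrival rates. Bounds on the lifetime of each phase follow. Proposition~\ref{prop:sharp} gives bistable networks in which the ratio of $B$ to either bound is arbitrarily close to one.

The second issue is the selection of a phase by the invariant distribution. Multiplying all the rates of one class by a common factor changes neither $g$ nor the equilibria. Theorem~\ref{thm:select} provides, for each $M\ge2$, a network with $M$ stable equilibria, \emph{each} of which is selected for some choice of these factors. This includes the highest local minimum of $g$. So no rule based on $g$ alone can answer Tibi's question. A sufficient condition for $g$ to give the right answer, when there are three equilibria, is Corollary~\ref{cor:two}.

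That kinetics can decide relative stability out of equilibrium is Landauer's ``blowtorch'' principle~\cite{Lan}, \cite{MN}. Here it is realized within a given network, with one free rate per class. Among the tools, subsolutions and perturbed test functions are standard (see~\cite{BDFR}, \cite{FK}), and the use of reversed trajectories comes from~\cite{FW} and~\cite{Tibi}.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:quasi} deals with the quasipotential, and Section~\ref{sec:inv} with the invariant distribution.

\section{The network, mean field limit}\label{sec:model}

There are $N$ nodes of capacity $C$ and $K$ classes of customers. A class $k$ customer needs $A_k$ units of capacity, $1\le A_k\le C$. Such customers arrive at each node at rate $\lambda_k>0$, complete service at rate $\mu_k>0$, and move at rate $\gamma_k\ge0$ to another node, chosen uniformly. A customer who finds too little room at a node is lost. Class $k$ is called \emph{mobile} if $\gamma_k>0$.

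The state of a node lies in $\X=\{n\in\N^K:\sum_kn_kA_k\le C\}$. Let $\Y$ be the simplex of probability measures on $\X$ and $\Yo$ its relative interior. Let $f_k$ and $e_n$ be the unit vectors of $\R^K$ and $\R^\X$, and let $\X_k=\{n\in\X:n+f_k\in\X\}$. For $y\in\Y$ put
\[ m_k=\sum_nn_ky_n,\qquad a_k=\sum_{n\in\X_k}y_n,\qquad b_k=\sum_{n\notin\X_k}y_n,\qquad \rho_k=\frac{\lambda_k+\gamma_km_k}{\mu_k+\gamma_k}. \]
The empirical distribution $Y^N(t)$ of the nodes is an irreducible Markov process, with generator $\Omega^N$ and invariant distribution $\pi^N$. It jumps from $y$ to $y+z/N$ at rate $N(\omega_z(y)+O(1/N))$, according to the following table, where $n'\in\X_k$:
\[ \begin{array}{lll}
 & z & \omega_z(y)\\[2pt]
\text{arrival} & e_{n'+f_k}-e_{n'} & \lambda_ky_{n'}\\
\text{departure or rejected move}\quad & e_{n-f_k}-e_n & (\mu_k+\gamma_kb_k)n_ky_n\\
\text{accepted move} & e_{n-f_k}-e_n+e_{n'+f_k}-e_{n'}\quad & \gamma_kn_ky_ny_{n'}.
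\end{array} \]

We recall some facts from~\cite{AFRT}; see also Section~2.2 of~\cite{Tibi}. As $N\to\infty$, $Y^N$ converges on finite time intervals to the solution of $\dot y=D(y)$, where $D(y)=\sum_z\omega_z(y)z$, provided the initial points converge. This is the forward equation of an Erlang loss queue with arrival rates $\lambda_k+\gamma_km_k$ and service rates $\mu_k+\gamma_k$. Its solutions, called \emph{trajectories}, therefore lie in $\Yo$ at all positive times. They satisfy
\begin{equation}\label{eq:mdot}
\dot m_k=\lambda_ka_k-(\mu_k+\gamma_kb_k)m_k=(\mu_k+\gamma_k)(\rho_ka_k-m_k).
\end{equation}
The set $E\subset\Yo$ of equilibria consists of those $y$ for which $y_n$ is proportional to $\prod_k\rho_k(y)^{n_k}/n_k!$. With $n!=\prod_kn_k!$, the continuous function
\[ g(y)=\sum_ny_n\log(n!\,y_n)-\sum_k\int_0^{m_k(y)}\log\frac{\lambda_k+\gamma_kx}{\mu_k+\gamma_k}\,dx \]
decreases strictly along non-constant trajectories. On $\Yo$,
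\begin{equation}\label{eq:grad}
\langle\nabla g(y),e_{n+f_k}-e_n\rangle=\log\frac{(n_k+1)y_{n+f_k}}{\rho_ky_n}\qquad(n\in\X_k).
\end{equation}

The \emph{basin} $\A(y_0)$ of an equilibrium $y_0$ is the set of points whose trajectory tends to $y_0$. The local minima of $g$ are called \emph{stable} equilibria. If $E$ is finite, every trajectory converges, and the stable equilibria are exactly the asymptotically stable ones. Their basins are then open in $\Y$. Finiteness of $E$ is assumed only where stated.

\section{Quasipotential, energy barriers}\label{sec:quasi}

The Hamiltonian of the network and its Legendre transform are
\[ H(y,\alpha)=\sum_z\omega_z(y)\big(e^{\langle\alpha,z\rangle}-1\big),\qquad L(y,\beta)=\sup_{\alpha\in\R^\X}\big[\langle\alpha,\beta\rangle-H(y,\alpha)\big]. \]
The action of an absolutely continuous path $\varphi:[0,T]\to\Y$ is $S(\varphi)=\int_0^TL(\varphi_t,\dot\varphi_t)\,dt$. The quasipotential $V(x,y)$ is the infimum of the action over such paths from $x$ to $y$, with $T$ arbitrary.

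A path is called \emph{regular} if it is piecewise $C^1$ and stays in $\Yo$. For $x,y\in\Yo$, let $\hat V(x,y)\ge V(x,y)$ be the infimum over regular paths. Trajectories have zero action. Moreover $L$ is locally bounded on $\Yo\times\{\beta:\sum_n\beta_n=0\}$. So in a compact subset of $\Yo$, a short segment run at unit speed has small action.

The only large deviation estimate that we need is the following. If $\varphi$ is regular, $Y^N(0)\to\varphi_0$ and $\delta>0$, then
\begin{equation}\label{eq:LD}
\liminf_{N\to\infty}\frac1N\log\P\Big(\sup_{t\le T}|Y^N(t)-\varphi_t|<\delta\Big)\ge-S(\varphi).
\end{equation}
This is part of Theorem~2.1 of~\cite{Puh}. For regular paths it is classical, whether or not some $\gamma_k$ vanish. Indeed, let $\alpha_t$ attain the supremum defining $L(\varphi_t,\dot\varphi_t)$, and multiply the rate of each jump $z$ by $e^{\langle\alpha_t,z\rangle}$. Under the new law, $Y^N$ tends to $\varphi$ and $1/N$ times the log-likelihood ratio tends to $S(\varphi)$, both in probability. This gives~\eqref{eq:LD}.

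To write $H$ more explicitly, set $u_n=e^{\alpha_{n+f_k}-\alpha_n}$ for $n\in\X_k$, $u_n=1$ otherwise, and $v_n=e^{\alpha_{n-f_k}-\alpha_n}$ for $n_k\ge1$. Let
\[ P_k=\sum_ny_n(u_n-1),\qquad Q_k=\sum_nn_ky_n(v_n-1). \]
Then $H=\sum_kH_k$, where
\begin{align}
H_k&=\lambda_kP_k+\mu_kQ_k+\gamma_k\sum_{n,n'\in\X}n_ky_ny_{n'}(v_nu_{n'}-1)\label{eq:H1}\\
&=\big(\mu_k+\gamma_k(1+P_k)\big)(\rho_kP_k+Q_k)-\gamma_k\rho_kP_k^2.\label{eq:H2}
\end{align}
The second form holds because the double sum equals $m_kP_k+Q_k+P_kQ_k$. The modified process of~\cite{Tibi} has the Hamiltonian $H^\circ=\sum_kH_k^\circ$, where
\[ H_k^\circ=(\lambda_k+\gamma_km_k)P_k+(\mu_k+\gamma_k)Q_k=(\mu_k+\gamma_k)(\rho_kP_k+Q_k). \]
Let $L^\circ$ and $V^\circ$ be its Lagrangian and quasipotential. Finally, define
\[ \kappa(y)=1+\max_k\,\gamma_k\max\Big(\frac1{\mu_k},\frac{m_k(y)}{\lambda_k}\Big),\qquad \bar\kappa=1+\max_k\frac{\gamma_k}{\mu_k}. \]
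By~\eqref{eq:mdot}, $\dot m_k\le\lambda_k-\mu_km_k$. Hence $\kappa$ does not increase along trajectories, and $\kappa=\bar\kappa$ on $E$.

\begin{thm}\label{thm:main}
(i) For all $y\in\Yo$ and all $\beta$,
\[ H(y,\nabla g(y))=-\sum_k\frac{\gamma_k}{\rho_k}(m_k-\rho_ka_k)^2\quad\text{and}\quad L(y,\beta)\le\kappa(y)L^\circ(y,\beta). \]

(ii) For every equilibrium $y_0$ and every $y$ in the closure of $\A(y_0)$,
\[ V^\circ(y_0,y)=g(y)-g(y_0)\le V(y_0,y)\le\kappa(y)\big(g(y)-g(y_0)\big). \]
If $y\in\Yo$, the upper bound also holds for $\hat V(y_0,y)$.

(iii) Assume that $E$ is finite. If $x,y\in\Y$ and $m_k(x)\ne m_k(y)$ for some mobile class $k$, then $V(x,y)>g(y)-g(x)$.

(iv) Assume that $E$ is finite and has at least two points. For a stable equilibrium $y_0$, set
\[ \Delta(y_0)=\min_{\partial\A(y_0)}g-g(y_0),\qquad B(y_0)=\inf_{\partial\A(y_0)}V(y_0,\cdot), \]
the boundary being taken in $\Y$. Then $\Delta(y_0)<B(y_0)\le\bar\kappa\,\Delta(y_0)$.
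\end{thm}

\begin{remark}
Theorem~3.1(ii) of~\cite{Tibi} is the equality in (ii), for $y$ close to a stable $y_0$. By (iii), if $E$ is finite and some class is mobile, the same equality for the true network fails on every neighborhood of $y_0$.
\end{remark}

The proof uses three lemmas. The first one controls a move by the corresponding departure and arrival.

\begin{lemma}\label{lem:ineq}
For $0<p<1$ and $u,v\ge0$,
\[ p(u+v-2)+(1-p)(uv-1)\ge\frac{u^p+v^p-2}{p}. \]
\end{lemma}

\begin{proof}
Put $q=1-p$. The difference of the two sides tends to $+\infty$ with $u+v$, so it has a minimum. Its partial derivative in $u$ is $-\infty$ at $u=0$, and likewise for $v$. A minimum point is thus critical, which means that $u=T(v)$ and $v=T(u)$, where $T(x)=(p+qx)^{-1/q}$. With $w=p+qx$,
\[ (T\circ T)'(x)=\big(pw+qw^{-p/q}\big)^{-1-1/q}. \]
By the inequality of arithmetic and geometric means, this is less than $1$ unless $x=1$. So $1$ is the only fixed point of $T\circ T$. The minimum is therefore at $u=v=1$, where both sides vanish.
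\end{proof}

Call \emph{subsolution} a function $F$ that is continuous on $\Y$, smooth on $\Yo$, and satisfies $H(y,\nabla F(y))\le0$ on $\Yo$. Since $H(y,\cdot)$ is convex, so is the set of subsolutions. The next lemma disposes of the boundary of $\Y$. Fix $\bar y\in\Yo$ and put
\[ y^\eps=(1-\eps)y+\eps\bar y,\qquad F^\eps(y)=\frac{F(y^\eps)}{1-\eps}. \]
Then $F^\eps$ is smooth on all of $\Y$ and tends uniformly to $F$ as $\eps\to0$.

\begin{lemma}\label{lem:sub}
If $F$ is a subsolution then, uniformly on $\Y$,
\begin{equation}\label{eq:smooth}
H(y,\nabla F^\eps(y))\le H(y^\eps,\nabla F(y^\eps))+O(\eps).
\end{equation}
Consequently $V(x,y)\ge F(y)-F(x)$ for all $x,y\in\Y$, and $F$ does not increase along trajectories. The same holds for $H^\circ$ and $V^\circ$.
\end{lemma}

\begin{proof}
For both processes, the rates are polynomials of degree at most $2$ with non-negative coefficients. Hence $\omega_z(y)\le(1-\eps)^{-2}\omega_z(y^\eps)$. With $\omega=\sum_z\omega_z$, this gives
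\[ H(y,\alpha)+\omega(y)\le(1-\eps)^{-2}\big(H(y^\eps,\alpha)+\omega(y^\eps)\big). \]
For $\alpha=\nabla F(y^\eps)=\nabla F^\eps(y)$ the last bracket lies in $[0,\omega(y^\eps)]$, and~\eqref{eq:smooth} follows. So $L(y,\beta)\ge\langle\nabla F^\eps(y),\beta\rangle-O(\eps)$. Integrate along a path and let $\eps\to0$.
\end{proof}

The third lemma shows that $g$ can be perturbed within the set of subsolutions. Define
\[ \Gamma(y)=\sum_k\mu_k\sum_{n\in\X_k}\Big(\sqrt{\rho_ky_n}-\sqrt{(n_k+1)y_{n+f_k}}\Big)^2. \]
This function is continuous on $\Y$ and vanishes exactly on $E$.

\begin{lemma}\label{lem:strict}
For $y\in\Yo$ and $0<\eta\le1/2$, one has $H(y,(1-\eta)\nabla g)\le-\eta\Gamma(y)$. If class $k$ is mobile, there are $R,\theta_0>0$, independent of $y$ and $\eta$, such that
\[ H\big(y,(1-\eta)\nabla g+\theta\nabla m_k\big)\le-\eta\Gamma(y)+R\theta^2\qquad(|\theta|\le\theta_0). \]
\end{lemma}

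\begin{proof}
Consider any class $k$, and drop its index where possible. For $n\in\X_k$ let $p_n=\rho y_n$ and $q_n=(n_k+1)y_{n+f_k}$, so that $\sum p_n=\rho a$ and $\sum q_n=m$. At $\alpha=(1-\eta)\nabla g$, equation~\eqref{eq:grad} gives
\[ \rho P=\sum p_n^\eta q_n^{1-\eta}-\rho a,\qquad Q=\sum p_n^{1-\eta}q_n^\eta-m. \]
Both are uniformly bounded. The quantity $d=-(\rho P+Q)$ is concave in $\eta$. It vanishes at $\eta=0$ and equals $\sum(\sqrt{p_n}-\sqrt{q_n})^2$ at $\eta=1/2$. Using also~\eqref{eq:H2} and $P\ge-1$, we get
\begin{equation}\label{eq:d}
d\ge2\eta\sum(\sqrt{p_n}-\sqrt{q_n})^2,\qquad H_k\le-\mu d-\gamma\rho P^2.
\end{equation}
Summing over the classes proves the first claim.

Adding $\theta\nabla m_k$ to $\alpha$ affects neither the other classes nor the accepted moves. It increases $H_k$ by
\begin{multline*}
\lambda(a+P)(e^\theta-1)+(\mu+\gamma b)(m+Q)(e^{-\theta}-1)\\
=\theta\big[\lambda P-(\mu+\gamma b)Q+(\mu+\gamma)(\rho a-m)\big]+O(\theta^2).
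\end{multline*}
Here $|Q|\le\rho|P|+d$. The numbers $(1-\eta)(m-\rho a)-\rho P$ and $(1-\eta)(\rho a-m)-Q$ are non-negative, by the inequality of means, and their sum is $d$. Hence $|m-\rho a|\le2(\rho|P|+d)$. The increase is thus $O(|\theta||P|+|\theta|d+\theta^2)$. For a mobile class $\gamma\rho$ is bounded away from zero, so for small $\theta$ the increase is at most $\mu d/2+\gamma\rho P^2+R\theta^2$. Now use~\eqref{eq:d}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) At $\alpha=\nabla g$, equation~\eqref{eq:grad} gives $\rho_kP_k=m_k-\rho_ka_k=-Q_k$. So $H^\circ(y,\nabla g)=0$, as found in~\cite{Tibi}, and~\eqref{eq:H2} gives the first formula.

If $\kappa=\kappa(y)$ equals $1$, then $H=H^\circ$. Otherwise put $\phi(u)=\kappa(u^{1/\kappa}-1)$ and $\psi(u)=u-1-\phi(u)\ge0$. Lemma~\ref{lem:ineq} with $p=1/\kappa$ reads
\[ uv-1\ge\phi(u)+\phi(v)-\frac{\psi(u)+\psi(v)}{\kappa-1}. \]
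On the other hand,
\[ \kappa H_k^\circ(y,\alpha/\kappa)=(\lambda_k+\gamma_km_k)\sum_ny_n\phi(u_n)+(\mu_k+\gamma_k)\sum_nn_ky_n\phi(v_n). \]
By~\eqref{eq:H1}, the difference $H_k(y,\alpha)-\kappa H_k^\circ(y,\alpha/\kappa)$ is therefore at least
\[ \Big(\lambda_k-\frac{\gamma_km_k}{\kappa-1}\Big)\sum_ny_n\psi(u_n)+\Big(\mu_k-\frac{\gamma_k}{\kappa-1}\Big)\sum_nn_ky_n\psi(v_n). \]
This is non-negative by the definition of $\kappa$. Summing over $k$ and taking Legendre transforms gives $L\le\kappa L^\circ$.

(ii) By (i), $g$ is a subsolution for both Hamiltonians, and Lemma~\ref{lem:sub} gives the lower bounds.

For the modified process, multiplying the rate of each jump $z$ by $e^{\langle\nabla g,z\rangle}$ exchanges the rates of opposite jumps, by~\eqref{eq:grad}. Hence $\nabla_\alpha H^\circ(y,\nabla g)=-D(y)$, and $L^\circ(y,-D(y))=-\langle\nabla g,D(y)\rangle$. Let $y(t)$ be the trajectory from $y$. Run backwards from $y(T)$ to $y$, it has action $g(y)-g(y(T))$ for the modified process. By (i) and the monotonicity of $\kappa$, its true action is at most $\kappa(y)$ times as much.

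If $y\in\A(y_0)$, put the segment from $y_0$ to $y(T)$ before this path and let $T\to\infty$. This proves the upper bounds, with regular paths if $y\in\Yo$. They extend to the points of $\Yo$ in the closure of $\A(y_0)$, by adding a short final segment. For any other point $y$ of this closure, $y(1)$ is such a point, and one appends the reversed trajectory from $y(1)$ to $y$.

(iii) Choose a compact interval $J$ of positive length, strictly between $m_k(x)$ and $m_k(y)$ and disjoint from the finite set $m_k(E)$. On $\{m_k\in J\}$, $\Gamma$ is at least some $\Gamma_0>0$. Take a smooth monotone $\chi\ge0$ with $\chi(m_k(x))=0<\chi(m_k(y))$, such that $\chi'$ is supported in $J$ and $R\chi'^2\le\Gamma_0$. By Lemma~\ref{lem:strict},
\begin{equation}\label{eq:F}
F=(1-\eta)g+\sqrt\eta\,\chi(m_k)
\end{equation}
is a subsolution for small $\eta$. Since $\sqrt\eta$ dominates $\eta$, we have $F(y)-F(x)>g(y)-g(x)$ for small $\eta$. Apply Lemma~\ref{lem:sub}.

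(iv) The set $\partial\A(y_0)$ is non-empty, compact and forward invariant, and it does not contain $y_0$. As $g$ decreases strictly outside $E$, every minimizer $y'$ of $g$ on this set is in $E\setminus\{y_0\}$. By (ii),
\begin{equation}\label{eq:up}
B(y_0)\le\hat V(y_0,y')\le\bar\kappa\Delta(y_0).
\end{equation}
An equilibrium is determined by the $\rho_k$, hence by the $m_k$ of the mobile classes. So~\eqref{eq:F} is available for $x=y_0$ and each $y\in E\setminus\{y_0\}$. Averaging over these $y$ gives subsolutions $F=(1-\eta)g+\sqrt\eta\,\bar\chi$, where $\bar\chi\ge0$ vanishes at $y_0$ and is positive on $E\setminus\{y_0\}$. Near the minimizers $y'$, $\bar\chi$ is bounded away from zero. On the rest of $\partial\A(y_0)$, so is $g-g(y_0)-\Delta(y_0)$. For small $\eta$ we conclude that
\begin{equation}\label{eq:low}
B(y_0)\ge\min_{\partial\A(y_0)}F-F(y_0)>\Delta(y_0).
\end{equation}
\end{proof}

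We now turn these bounds into statements about the process. Assume that $E$ is finite. For $E_0\subset E$, let $U_\delta(E_0)$ be the closed $\delta$-neighborhood of $E_0$, and $\tau_\delta(E_0)$ the time at which $Y^N$ first enters it. Say that a non-empty $E_0\subsetneq E$ has a \emph{wall of height} $h>0$ if there is a subsolution $F$, with $F\le0$ on $E_0$, such that every continuous path from $E_0$ to $E\setminus E_0$ meets $\{F\ge h\}$.

\begin{lemma}\label{lem:prob}
(a) Let $E_0$ have a wall of height $h$, and let $h'<h$. For small $\delta$ and then large $N$,
\[ \P_y\big(\tau_\delta(E\setminus E_0)<\tau_\delta(E_0)\big)\le e^{-Nh'}\quad\text{for all states }y\in U_{2\delta}(E_0). \]

(b) Let $x,x'\in E$ and $\hat V(x,x')<v$. For small $\delta$ there is $T$ such that, for large $N$, $\P_y(\tau_\delta(x')\le T)\ge e^{-Nv}$ for all states $y\in U_\delta(x)$.
\end{lemma}

\begin{proof}
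(a) Put $\zeta=(h-h')/4$. Take $\delta$ so small that $F$ varies by at most $\zeta$ over distances up to $2\delta$. By convexity and Lemma~\ref{lem:strict}, $F_1=(1-\eta)F+\eta g/2$ satisfies $H(y,\nabla F_1)\le-\eta\Gamma/2$. Take $\eta$ small, then $\eps$ small, and set $\tilde F=F_1^\eps$. Then $|\tilde F-F|\le\zeta$, and by~\eqref{eq:smooth}, $H(y,\nabla\tilde F)$ is below a negative constant outside $U_\delta(E)$. Since
\[ \Omega^Ne^{N\tilde F}=Ne^{N\tilde F}\big(H(y,\nabla\tilde F)+O(1/N)\big), \]
the process $e^{N\tilde F(Y^N)}$ stopped at $\tau_\delta(E)$ is a supermartingale for large $N$. Initially $\tilde F\le2\zeta$.

On the event considered, the polygonal line through the states visited up to $\tau_\delta(E)$ can be extended, by two segments of length at most $2\delta$, to a path from $E_0$ to $E\setminus E_0$. So one of these states has $\tilde F\ge h-2\zeta$. The maximal inequality gives the result.

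(b) Fix a regular path from $x$ to $x'$ with action less than $v$, and let $T$ exceed its duration by $1$. For small $\delta$ the action remains less than $v$ when the path is preceded by a segment from any point of $U_\delta(x)$. If the claim failed along a sequence of initial states, a convergent subsequence would contradict~\eqref{eq:LD}.
\end{proof}

\begin{corollary}\label{cor:life}
Under the assumptions of Theorem~\ref{thm:main}(iv), there is $\Delta'>\Delta(y_0)$ with the following property. If $\delta$ is small enough and $Y^N(0)\to y_0$, then for every $\eps>0$,
\[ \lim_{N\to\infty}\P\Big(e^{N\Delta'}<\tau_\delta(E\setminus\{y_0\})<e^{N(\bar\kappa\Delta(y_0)+\eps)}\Big)=1. \]
\end{corollary}

\begin{proof}
By~\eqref{eq:low}, $\{y_0\}$ has a wall of some height $h>\Delta(y_0)$. Take $\Delta(y_0)<\Delta'<h'<h$. The mean number of exits from $U_\delta(y_0)$ before time $e^{N\Delta'}$ is $O(Ne^{N\Delta'})$. By Lemma~\ref{lem:prob}(a), each of them leads to $U_\delta(E\setminus\{y_0\})$ before a return with probability at most $e^{-Nh'}$. This gives the lower bound.

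Let $0<\delta'\le\delta$. By compactness and the mean field limit, from any state the process enters $U_{\delta'}(E)$ within a bounded time with probability at least $1/2$, for large $N$. Take $\delta'$ small and apply~\eqref{eq:up} and Lemma~\ref{lem:prob}(b), with $v=\bar\kappa\Delta(y_0)+\eps/2$. From any state, $U_\delta(E\setminus\{y_0\})$ is then reached within a bounded time with probability at least $e^{-Nv}/2$. The mean hitting time is thus $O(e^{Nv})$, and Markov's inequality concludes.
\end{proof}

\section{Invariant distribution and time scales}\label{sec:inv}

This section first gives a criterion for the concentration of $\pi^N$. It is then applied to a family of networks with one mobile class. The same family shows that Theorem~\ref{thm:main}(iv) is sharp.

\subsection{A selection criterion}

\begin{lemma}\label{lem:select}
Let $E$ be finite and let $E_0$ have a wall of height $h$. Assume that for each $x\in E\setminus E_0$ there is $x'\in E_0$ with $\hat V(x,x')<h$. Then every weak limit of $(\pi^N)$ is carried by $E_0$.
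\end{lemma}

\begin{proof}
A weak limit $\pi$ satisfies $\int\langle D,\nabla f\rangle\,d\pi=0$ for smooth $f$, because $\pi^N\Omega^Nf=0$. Take $f=(g/2)^\eps$. By Lemmas~\ref{lem:sub} and~\ref{lem:strict},
\[ \langle D,\nabla f\rangle\le H(y,\nabla f)\le-\Gamma(y^\eps)/2+O(\eps). \]
Hence $\int\Gamma\,d\pi=0$ and $\pi$ is carried by $E$, as is known from~\cite{AFRT}.

Choose $v<h'<h$ with $v$ above all the $\hat V(x,x')$ of the statement. For small $\delta$, write $U=U_\delta(E_0)$ and $U'=U_\delta(E\setminus E_0)$. Let $w(y)$ be the mean time spent in $U'$ before entering $U$, starting from $y$. Lemma~\ref{lem:prob}(b) and the Markov property give $\max w\le T+(1-e^{-Nv})\max w$, so $\max w\le Te^{Nv}$. By Lemma~\ref{lem:prob}(a), $w\le Te^{N(v-h')}$ on $U_{2\delta}(E_0)$.

Now $w=0$ on $U$, $\Omega^Nw=-\mathbf 1_{U'}$ outside $U$, and $\pi^N\Omega^Nw=0$. Therefore
\[ \pi^N(U')=\sum_{y\in U}\pi^N(y)\,\Omega^Nw(y)=O\big(Ne^{N(v-h')}\big)\longrightarrow0.\qedhere \]
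\end{proof}

\begin{corollary}\label{cor:two}
Suppose that $E$ consists of two stable equilibria $y_1,y_2$ and a third point $y'$. If $g(y')-g(y_1)>\bar\kappa\,(g(y')-g(y_2))$, then $\pi^N$ converges to the Dirac mass at $y_1$.
\end{corollary}

\begin{proof}
By the proof of Theorem~\ref{thm:main}(iv), $y'$ minimizes $g$ on the boundary of each of the two basins. So $g-g(y_1)$ gives $\{y_1\}$ a wall of height $g(y')-g(y_1)$. Moreover $\hat V(y',y_1)=0$ and $\hat V(y_2,y')\le\bar\kappa(g(y')-g(y_2))$. Apply Lemma~\ref{lem:select}.
\end{proof}

In general $g$ does not decide the matter. By a \emph{change of speeds} we mean the multiplication of $(\lambda_k,\mu_k,\gamma_k)$ by a factor $s_k>0$, for each $k$. It preserves $g$, $\bar\kappa$, the equilibria and their stability.

\begin{thm}\label{thm:select}
For every $M\ge2$ there is a network with $M$ classes, only one of them mobile, with the following properties.

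(i) It has $2M-1$ equilibria. Exactly $M$ of them, $y_1,\dots,y_M$, are stable, and $g(y_1)<\dots<g(y_M)$.

(ii) For each $i\in\{1,\dots,M\}$, after a suitable change of speeds, $\pi^N$ converges to the Dirac mass at $y_i$.
\end{thm}

The proof is given in Section~\ref{sec:proof}.

\subsection{Networks with one mobile class}\label{sec:family}

Number the classes $0,\dots,M-1$. Fix $r>0$ and integers $0\le c_1<\dots<c_{M-1}<C/2$, and put $c_M=C$. Class $0$ has $A_0=1$, $\gamma_0=1$, $\lambda_0=\lambda$ and $\mu_0=\mu$. We write $m,a,b$ for $m_0,a_0,b_0$. For $1\le j<M$,
\[ A_j=C-c_j,\qquad\gamma_j=0,\qquad\lambda_j=rs_j,\qquad\mu_j=s_j. \]
A node holds at most one immobile customer. Its state is written $(n,j)$, where $j$ is the class of that customer, $j=M$ if there is none, and $n\le c_j$ is the number of class $0$ customers.

Set $r_j=r$ for $j<M$ and $r_M=1$. For $\sigma>0$ let
\[ p_\sigma(n)=e^{-\sigma}\frac{\sigma^n}{n!},\quad G_j(\sigma)=\sum_{n\le c_j}p_\sigma(n),\quad G=\sum_{j=1}^Mr_jG_j,\quad \nu_\sigma(n,j)=\frac{r_jp_\sigma(n)}{G(\sigma)}. \]
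Note that $G_j'(\sigma)=-p_\sigma(c_j)$. The Erlang loss probability $p_\sigma(c_j)/G_j(\sigma)$ is non-decreasing in $\sigma$, and is at least $1/(c_j+1)$ for $\sigma\ge c_j$. The mean $m(\nu_\sigma)=\sigma(1-b(\nu_\sigma))$ has a positive derivative in $\sigma$. Define
\[ \Psi(\sigma)=\sigma\big(\mu+b(\nu_\sigma)\big)=\mu\sigma+\frac{1}{G(\sigma)}\sum_{j=1}^Mr_j\sigma p_\sigma(c_j). \]
The definition of $\rho_0$ and~\eqref{eq:grad} give
\begin{equation}\label{eq:curve}
\rho_0(\nu_\sigma)=\sigma+\frac{\lambda-\Psi(\sigma)}{1+\mu},\qquad \frac{d}{d\sigma}g(\nu_\sigma)=\log\frac{\sigma}{\rho_0(\nu_\sigma)}\cdot\frac{d}{d\sigma}m(\nu_\sigma).
\end{equation}
So the equilibria are the $\nu_\sigma$ with $\Psi(\sigma)=\lambda$. We order them by $\sigma$, or equivalently by $m$. At an equilibrium $m=(1+\mu)\sigma-\lambda$, and substitution in $g$ yields
\begin{equation}\label{eq:geq}
g(\nu_\sigma)=-\log G(\sigma)+\mu\sigma-\lambda\log\sigma+g_*,
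\end{equation}
where $g_*$ is the same for all equilibria.

On the hyperplane $\{m=m(\nu_\sigma)\}$, $g$ differs by a constant from the relative entropy with respect to $\nu_\sigma$. Thus
\begin{equation}\label{eq:plane}
g(y)\ge g(\nu_\sigma)\quad\text{whenever }m(y)=m(\nu_\sigma).
\end{equation}
By~\eqref{eq:curve} and~\eqref{eq:plane}, an equilibrium $\nu_\sigma$ is stable if $\Psi'(\sigma)>0$, and is not if $\Psi'(\sigma)<0$. This is an instance of the dimension reduction of~\cite{AFRT}.

The next lemma describes how a slow class $i<M$ can drive out the mobile customers. Put $G^*=G-rG_i$ and
\[ u(\sigma)=\mu\sigma+\frac{1}{G^*(\sigma)}\sum_{j\ne i}r_j\sigma p_\sigma(c_j),\qquad v(\sigma)=\mu\sigma+\frac{\sigma p_\sigma(c_i)}{G_i(\sigma)}. \]
Then $v$ is increasing, and $\Psi=(1-\bar x)u+\bar xv$ with $\bar x=rG_i/G$.

Let $\sigma'<\sigma''$ be roots of $\Psi=\lambda$, with $\Psi<\lambda$ between them and $v(\sigma')>\lambda$. On $[\sigma',\sigma'']$ we have $u<\lambda<v$, and we define
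\[ x=\frac{\lambda-u}{v-u},\qquad \tilde r=\frac{x\,G^*}{(1-x)\,G_i}. \]
Then $\bar x\le x<1$ and $\tilde r\ge r$, with equality exactly at the two endpoints. Also
\begin{equation}\label{eq:dx}
dx=-\frac{(v-\lambda)\,du+(\lambda-u)\,dv}{(v-u)^2}.
\end{equation}

\begin{lemma}\label{lem:slow}
In this situation, the other speeds being fixed,
\[ \limsup_{s_i\to0}\hat V(\nu_{\sigma''},\nu_{\sigma'})\le\int_{\sigma'}^{\sigma''}\log\frac{\tilde r}{r}\,|dx|. \]
If $x$ is decreasing, the right hand side equals $g(\nu_{\sigma'})-g(\nu_{\sigma''})$.
\end{lemma}

\begin{proof}
Define $y(\sigma)$ like $\nu_\sigma$, with $r_i$ replaced by $\tilde r(\sigma)$. This is a smooth curve in $\Yo$ joining the two equilibria. On it $m_i=x=\tilde ra_i$ and $\sigma(\mu+b)=(1-x)u+xv=\lambda$, so that $\rho_0=\sigma$. Hence every class other than $i$ has zero drift on the curve. By~\eqref{eq:grad}, $dg=\log(\tilde r/r)\,dx$ along it, which proves the last assertion.

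Write $H=s_iH^{(1)}+H^{(2)}$, where $H^{(1)}$ is the Hamiltonian of class $i$ at unit speed. Let $L^{(1)}$ and $L^{(2)}$ be the Legendre transforms. Let $l_\sigma$ be the Legendre transform of
\[ \theta\longmapsto H^{(1)}(y(\sigma),\theta\nabla m_i)=ra_i(e^\theta-1)+x(e^{-\theta}-1). \]
Take any $C^1$ parametrization $(\varphi_t)_{t\le T}$ of the curve, from $\nu_{\sigma''}$ to $\nu_{\sigma'}$. Choose $\theta_t$ with $ra_ie^{\theta_t}-xe^{-\theta_t}=\dot x$, and put $\beta_t=\nabla_\alpha H^{(1)}(\varphi_t,\theta_t\nabla m_i)$. Then $L^{(1)}(\varphi_t,\beta_t)=l_\sigma(\dot x)$.

The vector $\dot\varphi_t-\beta_t$ gives zero mass to each of the sets $\{j=i\}$ and $\{j\ne i\}$. Each of these sets is connected by the transitions of the other classes, so the vector lies in the span of their jumps. At $\alpha=0$, $H^{(2)}(\varphi_t,\cdot)$ has zero gradient, and its Hessian is positive definite on that span. Therefore, uniformly in $t$,
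\[ L(\varphi_t,s_i\dot\varphi_t)\le s_il_\sigma(\dot x)+L^{(2)}\big(\varphi_t,s_i(\dot\varphi_t-\beta_t)\big)=s_il_\sigma(\dot x)+O(s_i^2). \]
The path $t\mapsto\varphi_{s_it}$ thus has action at most $\int_0^Tl_\sigma(\dot x)\,dt+O(s_i)$.

It remains to choose the parametrization. Put $q=x-ra_i$, which is positive except at the endpoints. Then $l_\sigma(-q)=0$ and $l_\sigma(q)=q\log(\tilde r/r)$. Take
\[ dt=\frac{|x'(\sigma)|+\eps}{q+\eps}\,|d\sigma|. \]
Then $|\dot x|\le q+\eps$, and convexity gives $l_\sigma(\dot x)\le q\log(\tilde r/r)+O(\eps)$. Let $\eps\to0$ and use dominated convergence.
\end{proof}

\subsection{Selection of an arbitrary phase}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
In the above family take, for a large integer $\ell$,
\[ c_j=\ell^{4^j}\ (1\le j\le M),\qquad C=c_M,\qquad\lambda=\frac1\ell,\qquad\mu=\frac1{C^2},\qquad r=\frac1{400M}. \]
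The symbols $o$ and $O$ refer to $\ell\to\infty$ with $M$ fixed.

\smallskip
\emph{Step 1: the equilibria.} For $\sigma\ge C$ we have $\Psi(\sigma)\ge C/(C+1)>\lambda$. For $\sigma\le C$ we have $\mu\sigma=o(\lambda)$ and $1/3\le G_M\le G\le3/2$.

The function $\sigma\mapsto\sigma p_\sigma(c)$ is unimodal. By Stirling's formula, it is exponentially small in $c$ outside $]c/2,2c[$, and of order $\sqrt c$ when $\sigma-c=O(\sqrt c)$. Hence every root of $\Psi=\lambda$ lies in one of the disjoint intervals $]c_k/2,2c_k[$, and satisfies $|\sigma-c_k|/\sqrt{c_k}\to\infty$. Moreover $\Psi(c_k/2)<\lambda<\Psi(c_k)$ for $k\le M$, and $\Psi(2c_k)<\lambda$ for $k<M$.

Differentiation gives, with $b=b(\nu_\sigma)$,
\[ \sigma\Psi'(\sigma)=\mu\sigma+\sigma b\,(1+\bar c-\sigma+\sigma b),\qquad\bar c=\frac{\sum_jr_jc_jp_\sigma(c_j)}{\sum_jr_jp_\sigma(c_j)}. \]
At a root in the $k$th interval $\sigma b\sim\lambda$, and the terms with $j\ne k$ are smaller than any power of $1/\ell$. So $\bar c=c_k+o(1)$, and $\Psi'(\sigma)$ has the sign of $c_k-\sigma$. There is thus exactly one root in $]c_k/2,c_k[$ for $k\le M$, giving a stable equilibrium $y_k$. There is exactly one in $]c_k,2c_k[$ for $k<M$, giving an unstable equilibrium $y_k'$.

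By Chebyshev's inequality, $G$ tends to $1+r(M-k)$ at $y_k$ and to $1+r(M-k-1)$ at $y_k'$. Put $g_k=-\log(1+r(M-k))$, which increases with $k$. Since $\lambda\log C\to0$, equation~\eqref{eq:geq} gives
\begin{equation}\label{eq:levels}
g(y_k)=g_*+g_k+o(1),\qquad g(y_k')=g_*+g_{k+1}+o(1).
\end{equation}
This proves (i).

Now fix $i$. Take $s_j=C$ for $j\ne i$. If $i<M$, the speed $s_i$ will be taken small once $\ell$ is fixed.

\smallskip
\emph{Step 2: no mass above $y_i$.} Assume $i<M$, and let $E_0$ consist of $y_i$ and the equilibria below it. Any path from $E_0$ to $E\setminus E_0$ meets $\{m=m(y_i')\}$. By~\eqref{eq:plane} and~\eqref{eq:levels}, the subsolution $g-\max_{E_0}g$ gives a wall of height $g_{i+1}-g_i+o(1)$. To apply Lemma~\ref{lem:select}, it suffices to join each equilibrium outside $E_0$ to a lower one by a regular path of action $o(1)$. At most $2M$ such paths then lead to $E_0$.

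From $y_k'$, move by a short segment to a point $\nu_\sigma$ with slightly smaller $\sigma$, where $g<g(y_k')$. By~\eqref{eq:plane}, the trajectory from this point tends to a lower equilibrium. The action is arbitrarily small.

From $y_{k+1}$, $k\ge i$, go to $y_k'$ by Lemma~\ref{lem:slow}. On the corresponding interval $c_i\le\sigma\le C$, so $1/2\le v\le2C$ and $x\le\lambda/v\le2\lambda$. For large $\ell$ this gives $\tilde r/r\le1/G_i$. Hence
\[ \log\frac{\tilde r}r\le-\log G_i(\sigma)=\int_0^\sigma\frac{p_t(c_i)}{G_i(t)}\,dt\le v(\sigma). \]
Since $v-u\ge v/2$, equation~\eqref{eq:dx} yields
\[ \int\log\frac{\tilde r}r\,|dx|\le4\int|du|+4\lambda\int\frac{dv}v\le4\int|du|+4\lambda\log(4C). \]
On this interval $u<\lambda$, so each of the unimodal functions $r_j\sigma p_\sigma(c_j)$, $j\ne i$, is at most $3\lambda/2$. The factor $1/G^*$ is monotone and at most $3$. Thus $\int|du|=O(\lambda)$, and the action is $O(\lambda\log C)=o(1)$ when $s_i$ is small enough. Every weak limit of $(\pi^N)$ is then carried by $E_0$.

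\smallskip
\emph{Step 3: a family of subsolutions.} Assume $i>1$, put $c=c_{i-1}$, and let $\sqrt\ell\,c\le t\le\ell c$. We construct a subsolution $F_t$, valid for every value of $s_i$, such that
\begin{equation}\label{eq:Ft}
F_t=t/5\ \text{ on }\{m\le t\},\qquad F_t=0\ \text{ on }\{m\ge2t\}.
\end{equation}
Put $w(n)=e^{-n/c}/4$, and define $\Phi(y)=\langle\alpha,y\rangle$ by
\[ \alpha(n,j)=-\frac n4+\sum_{n'=n}^\infty w(n')+\frac{4t}C\,\mathbf 1_{j<i}. \]
Then $0\le\Phi+m/4\le c$. We claim that $H(y,\alpha)<0$ when $t\le m\le2t$. Let $X$ and $Z$ be the masses that $y$ gives to $\{j<i\}$ and to $\{n\le c\}$.

Consider the factors $e^{\langle\alpha,z\rangle}-1$ for the jumps of class $0$, and use $e^\theta-1\le\theta+\theta^2$ for $|\theta|\le1$. The factor is at most
\begin{itemize}
\item $e^{-1/4}-1\le-\frac15$ for an arrival;
\item $\frac38+\frac32w(n-1)$ for a departure from a node with $n$ customers;
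\item $\frac32w(n-1)-\frac12w(n')$ for an accepted move from such a node to one with $n'$ customers.
\end{itemize}
The blocked states contribute at most $b/4$ to $\sum y_{n,j}w(n)$. Also $\frac32(1+\mu)w(n-1)\le2w(n)$. Summing over the jumps,
\[ H_0\le-\frac\lambda5+\mu m+bm+\sum_{n,j}y_{n,j}\,w(n)\Big(2n-\frac m2\Big). \]
The coefficient $w(n)(2n-m/2)$ is at most $-m/(16e)\le-t/44$ for $n\le c$. It is non-positive for $c<n\le m/4$. For $n>m/4$ it is at most $\frac m8e^{-m/(4c)}=o(\lambda)$.

A blocked node with $j\ge i$ holds at least $c_i=c^4$ customers of class $0$. So $b\le X+m/c^4$, and $bm\le2tX+o(\lambda)$. Since also $\mu m=o(\lambda)$,
\[ H_0\le-\lambda/5+o(\lambda)+2tX-tZ/44. \]
For the immobile classes $j\ge i$ we have $H_j=0$. For $1\le j<i$, using $a_j\le Z$ and $4t/C\le1$,
\[ H_j=C\big[ra_j(e^{4t/C}-1)+m_j(e^{-4t/C}-1)\big]\le8rtZ-2tm_j. \]
These terms add up to at most $tZ/50-2tX$, which proves the claim.

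Choose a smooth $\chi$ increasing from $0$ to $t/5$, with $0\le\chi'\le1$ and $\chi'$ supported in $[-t/2+c,-t/4]$. This is possible because $t>20c$. If $\Phi(y)$ lies in that interval, then $t\le m\le2t$. By convexity $H(y,\chi'\alpha)\le\chi'H(y,\alpha)$. So $F_t=\chi(\Phi)$ is a subsolution, and it satisfies~\eqref{eq:Ft}.

\smallskip
\emph{Step 4: no mass below $y_i$.} Still assuming $i>1$, let $E_0$ now consist of $y_i$ and the equilibria above it. Then $m>2\ell c$ on $E_0$ and $m\le2c$ on $E\setminus E_0$. So $F_{\ell c}$ gives $E_0$ a wall of height $\ell c/5$.

Put $t=\sqrt\ell\,c$. From a point of $E\setminus E_0$, follow the mean field equation with $\lambda$ replaced by $\lambda'=8t$, until $m=2t$. For $1\le j<M$ we have $m_j\le r$ initially and $\dot m_j=s_j(ra_j-m_j)$, so this bound persists. Hence $b\le Mr+2t/C\le1/4$, and~\eqref{eq:mdot} gives $\dot m\ge2t$. This part of the path lasts at most one unit of time. Only the arrival rates of class $0$ have been changed, so its action is at most
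\[ \sup_\theta\big[\lambda'\theta-\lambda(e^\theta-1)\big]\le\lambda'\log(\lambda'/\lambda)=O(\sqrt\ell\,c\log\ell). \]
Then follow the true trajectory. Since $F_t$ does not increase along it, its limit has $m>t$, and so belongs to $E_0$. A short segment completes the path. For large $\ell$ the total action is less than $\ell c/5$, whatever $s_i$. By Lemma~\ref{lem:select}, every weak limit of $(\pi^N)$ is carried by $E_0$.

Steps 2 and 4 leave the Dirac mass at $y_i$ as the only possible weak limit.
\end{proof}

\subsection{Optimality of the barrier estimates}

The last result shows that one speed can move the barrier across almost the whole range allowed by Theorem~\ref{thm:main}(iv). The corrector in its proof solves the Stein--Chen equation~\cite{Chen}.

\begin{prop}\label{prop:sharp}
For every $\delta\in\,]0,1[$ there is a two-class network with $\bar\kappa>1/\delta$ and with three equilibria, two of them stable, having the following property. One of the stable equilibria satisfies $B\ge(1-\delta)\bar\kappa\Delta$ for one choice of speeds, and $B\le(1+\delta)\Delta$ for another.
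\end{prop}

\begin{proof}
Fix $\sigma_*>2$. Put $\bar\mu=(\sigma_*-1)e^{-\sigma_*}$ and $\psi(\sigma)=\sigma(\bar\mu+e^{-\sigma})$. The function $\psi$ increases, then decreases until $\sigma_*$, then increases again. For $\bar\lambda$ slightly above $\psi(\sigma_*)$, the equation $\psi=\bar\lambda$ has three simple roots $\sigma_1<\sigma'<\sigma_2$, the last two close to $\sigma_*$.

In the family of Section~\ref{sec:family} take
\[ M=2,\quad c_1=0,\quad C=\eps^{-2}\in\N,\quad r=\eps,\quad\lambda=\eps\bar\lambda,\quad\mu=\eps\bar\mu. \]
Then $\bar\kappa=1+1/(\eps\bar\mu)$. The roots of $\Psi=\lambda$ are at most $\bar\lambda/\bar\mu$, and $\Psi/\eps\to\psi$ in $C^1$ on compact sets as $\eps\to0$. For small $\eps$ there are thus three equilibria $y_1,y',y_2$, of which $y_1$ and $y_2$ are stable. Write $\Delta$ and $B$ for the barriers of $y_2$. For all speeds $\Delta=g(y')-g(y_2)$, so by~\eqref{eq:curve},
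\begin{equation}\label{eq:Delta}
\lim_{\eps\to0}\frac\Delta\eps=\int_{\sigma'}^{\sigma_2}\frac{\bar\lambda-\psi(\sigma)}\sigma\,d\sigma\le\frac1{\sigma'}\int_{\sigma'}^{\sigma_2}(\bar\lambda-\psi).
\end{equation}

First fix $\eps$ and let $s_1\to0$. In Lemma~\ref{lem:slow} both $u$ and $v=(1+\mu)\sigma$ are now increasing, so $x$ decreases by~\eqref{eq:dx}. Hence $B\to\Delta$.

Next take $s_1=\eps^{-2}$. We show that
\begin{equation}\label{eq:Blim}
\liminf_{\eps\to0}B\ge\int_{\sigma'}^{\sigma_2}\log\frac{\bar\lambda}{\psi}\ge\frac1{\bar\lambda}\int_{\sigma'}^{\sigma_2}(\bar\lambda-\psi).
\end{equation}
Let $J=[t_1,t_2]\subset\,]\sigma',\sigma_2[$ and $0<\eta<1$, and let $\Theta$ be a primitive of $(1-\eta)\log(\psi/\bar\lambda)$ on $J$. Put
\[ q(m)=m\big(e^{-\Theta'(m)}-1\big),\qquad w_m(n)=\int_0^1t^ne^{-mt}\,dt. \]
Both $w_m(n)$ and its derivative in $m$ are bounded by $1$ in absolute value. Integration by parts gives $nw_m(n-1)-mw_m(n)=e^{-m}-\mathbf 1_{n=0}$, the first term being zero for $n=0$.

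For $y\in\Y$, write $z_n$ for the mass of $(n,2)$ and $X$ for the mass of $(0,1)$. On $\{m\in J\}$ define
\[ \Phi(y)=\Theta(m)-\eps q(m)\sum_nz_n\sum_{n'<n}w_m(n')+\eps^2\big(q(m)+\sqrt\eps\big)X. \]
All the following estimates are uniform on this set. We have $\Phi=\Theta(m)+O(\eps)$, and $b=X+z_C=X+O(\eps^2)$ because $z_C\le m/C$. The increment of $\nabla\Phi$ from $(n,2)$ to $(n+1,2)$ is $\theta-\eps qw_m(n)$, where $\theta=\Theta'(m)+O(\eps)$ does not depend on $n$. Up to errors $O(\eps X+\eps^2)$, the contributions to $H(y,\nabla\Phi)$ are
\[ \begin{array}{ll}
\text{class $0$ arrivals:} & \eps\bar\lambda(e^{\Theta'}-1),\\[2pt]
\text{departures and rejected moves:}\quad & (\eps\bar\mu+X)\,q,\\[2pt]
\text{accepted moves:} & \eps q\sum_nz_n\big(nw_m(n-1)-mw_m(n)\big),\\[2pt]
\text{class $1$:} & (q+\sqrt\eps)(\eps z_0-X).
\end{array} \]
The third line equals $\eps q(e^{-m}-z_0)+O(\eps X)$. Adding up,
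\[ H(y,\nabla\Phi)=\eps\Big[\bar\lambda(e^{\Theta'}-1)+\psi(m)(e^{-\Theta'}-1)\Big]-\sqrt\eps\,X+O(\eps X+\eps^{3/2}). \]
The bracket is strictly convex in $\Theta'$ and vanishes at $0$ and at $\log(\psi/\bar\lambda)$, so it is negative on $J$. Hence $H(y,\nabla\Phi)<0$ on $\{m\in J\}$ for small $\eps$.

Let $\chi$ be smooth, with $0\le\chi'\le1$ and $\chi'$ compactly supported in $]\Theta(t_2),\Theta(t_1)[$. For small $\eps$, $\chi(\Phi)$ is constant near each of the hyperplanes $m=t_1$ and $m=t_2$. It therefore extends by constants to a subsolution $F$. Every trajectory in $\partial\A(y_2)$ tends to $y'$, so Lemma~\ref{lem:sub} gives $B\ge F(y')-F(y_2)=\int\chi'$. Let $\int\chi'$ increase to $\Theta(t_1)-\Theta(t_2)$, then let $\eta\to0$ and let $J$ exhaust $]\sigma',\sigma_2[$. This proves~\eqref{eq:Blim}.

By~\eqref{eq:Delta} and~\eqref{eq:Blim}, $\liminf_{\eps\to0}B/(\bar\kappa\Delta)\ge\bar\mu\sigma'/\bar\lambda$. As $\bar\lambda$ decreases to $\psi(\sigma_*)$, this bound tends to $\bar\mu\sigma_*/\psi(\sigma_*)=1-1/\sigma_*$. It remains to take $\sigma_*$ large, then $\bar\lambda$ close to $\psi(\sigma_*)$, then $\eps$ small.
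\end{proof}

\end{document}
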